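# On Learning Monotone Width Two Branching Programs without Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bergadano, Bshouty, Tamon, and Varricchio [BBTV96] proved that monotone width two branching programs are PAC learnable with membership queries under the uniform distribution. We give a short proof of this theorem that uses neither boosting nor a search for large Fourier coefficients. The learner queries the target on a random subspace of polynomial size and on $n$ of its translates, and then stops. Two observations show that this is enough.

1. The answers give, by an explicit product formula, an approximation to the Fourier transform of the target on a typical translate of the subspace.
2. Any bounded function with approximately this transform agrees in sign with the target on most of that translate. The translate is small, so one linear program finds such a function.

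Jackson's theorem on learning DNF formulae is a special case.

**Keywords:** Branching programs. Computational learning. Membership queries. Fourier transform.

## 1 Introduction

Branching programs of small width are a basic model of computation with limited memory. Width five already captures $NC^1$ [B89], so work on learning has concentrated on the smallest widths. Ergün, Ravi Kumar, and Rubinfeld [ERR95] and Bshouty, Tamon, and Wilson [BTW96] gave learning algorithms for width two programs with two sinks. The *monotone* width two programs of Borodin *et al.* [BDFP86] may have any number of accepting sinks, and they include all DNF formulae.

The first main result of [BBTV96], Theorem 3.2 there, is that this larger class is learnable with membership queries under the uniform distribution. That theorem is our subject. The exact learning results of [BBTV96] use unrelated methods and are not considered here.

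The original proof converts pieces of the program into parity decision lists and derives a correlation lemma. It then invokes Jackson's harmonic sieve [J97], which runs the Fourier search algorithm of [GL89, KM93] inside Freund's boosting algorithm [F90]. The simplest earlier route we know replaces the decision lists by the spectral norm bound of Bogdanov, Dvir, Verbin, and Yehudayoff [BDVY13], and the sieve by Feldman's algorithm [F12]. That route still has two nested randomized algorithms. The inner one finds and estimates large Fourier coefficients. The outer one calls it on a new function in every round, and is analyzed with a potential function.

In this paper both algorithms are replaced by one second moment computation and one explicit linear program. The learner has a single parameter and no rounds, and the analysis never identifies a large Fourier coefficient. Apart from elementary identities, the only result we quote is that linear programs can be solved in polynomial time. Section 4 shows in a few lines how to avoid even this. We do not claim a better running time.

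Several ingredients are borrowed.

- The recurrence in Lemma 3.1 is the spectral norm argument of [BDVY13], adapted to many sinks.
- Lemma 3.2 is due to Kalai, Samorodnitsky, and Teng [KST09] for DNF and to Feldman [F12] in general. We apply it on a small translate instead of the whole cube.
- The query set and the signs $\sigma_i$ come from Rackoff's and Levin's versions of the Goldreich–Levin algorithm [G01, L93]. Algorithms of this type have been used inside boosting for DNF [BJT04, F07], in [F07] with nonadaptive queries.
- Reconstructing the target at prediction time, on a random restriction through the test point, was suggested by Gheorghiu's Cartesian grid [Gh26]. There the restrictions are subcubes, and a reconstruction is made for each block of variables in turn.

What we add is the transport of the entire transform from one translate to another (Lemmas 3.3 and 3.4), and the observation that a single reconstruction then suffices.

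Section 2 contains the definitions, section 3 the algorithm and the complete proof, and section 4 three remarks.

## 2 Preliminaries

We identify $\{0,1\}^n$ with $GF(2)^n$ and write $e_1,\ldots,e_n$ for its unit vectors. All random choices are uniform. We set $\mathrm{sgn}(t)=1$ for $t\ge0$ and $\mathrm{sgn}(t)=-1$ otherwise. For a real function $u$ on a finite set, $\|u\|$ is the maximum of $|u|$.

### 2.1 Parities

For $a\in\{0,1\}^n$, the parity $\chi_a$ is given by $\chi_a(x)=(-1)^{a\cdot x}$. A real function has *weight at most* $W$ if it can be written as $\sum_a\lambda_a\chi_a$ with $\sum_a|\lambda_a|\le W$. Weight bounds add under sums. Since $\chi_a\chi_b=\chi_{a+b}$, they multiply under products.

### 2.2 Branching programs

A *width two branching program* is a directed graph with a unique source, whose nodes are divided into levels $0,1,2,\ldots$ of at most two nodes each. Every node other than a sink reads a variable and has two edges into the next level, labeled $0$ and $1$. The two nodes of a level may read different variables, and a variable may be read many times.

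Sinks may occur on any level, and each is accepting or rejecting. An input $x$ determines a path from the source to a sink. The program computes the function $F$ with $F(x)=1$ if that sink is accepting and $F(x)=-1$ otherwise. The program is *monotone* if it has exactly one rejecting sink. Its *size* is its number of nodes.

### 2.3 Learning model

A membership query returns $F(x)$ at a point $x$ chosen by the learner. The learner is given $n$, parameters $0<\epsilon,\delta<1$, and a bound $s$ on the size of the target. (Section 4 removes the need to know $s$.) With probability at least $1-\delta$, it must output a hypothesis $h$ with $\Pr_x[h(x)\ne F(x)]\le\epsilon$. As in [BBTV96], its running time must be polynomial in $n,s,1/\epsilon,1/\delta$, and $h$ may be any function that can be evaluated in polynomial time without queries.

### 2.4 Linear programming

**Fact 1** [K79] *There is a deterministic algorithm that, given a feasible and bounded linear program with rational coefficients, returns an optimal solution in time polynomial in the length of the input.*

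## 3 Monotone width two branching programs

This section proves the following theorem.

**Theorem 3.1** [BBTV96] *Under the uniform distribution, monotone width two branching programs can be PAC learned from membership queries in time polynomial in $n$, $s$, $1/\epsilon$, and $1/\delta$.*

### 3.1 Fourier transform on a small cube

Transforms are taken only over a cube $\{0,1\}^k$ with polynomially many points. For $u,v:\{0,1\}^k\to\mathbb R$, define
$$\hat u(c)=\mathbf E_z[u(z)\chi_c(z)],\qquad (u*v)(z)=\mathbf E_w[u(w)v(w+z)].$$
We use the standard identities $\widehat{u*v}=\hat u\,\hat v$ and $\sum_c\hat u(c)^2=\mathbf E_z[u(z)^2]$ (Parseval).

### 3.2 The learning algorithm

Let $N=2^k$ be the least power of two with $N\ge\big(12ns^2/(\epsilon\delta)\big)^4$. The learner independently chooses a random $n\times k$ matrix $M$ over $GF(2)$ and a random point $z_0\in\{0,1\}^k$. For $x\in\{0,1\}^n$, define
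$$F_x(z)=F(x+Mz),\qquad z\in\{0,1\}^k.$$
Thus $F_x$ is the table of the target on a translate of the column space of $M$.

**Queries.** Ask for the $n+1$ tables $F_0,F_{e_1},\ldots,F_{e_n}$.

**Hypothesis.** For any $x$, these tables determine the following functions on $\{0,1\}^k$, where all operations are pointwise:
$$\sigma_i=\mathrm{sgn}\big(\hat F_0\,\hat F_{e_i}\big),\qquad G_x=\hat F_0\prod_{i:\,x_i=1}\sigma_i .$$
The function $G_x$ is our estimate of $\hat F_x$. Let
$$V_x=\text{a function }V:\{0,1\}^k\to[-1,1]\text{ that minimizes }\|\hat V-G_x\|,$$
and output the hypothesis
$$h(x)=\mathrm{sgn}\,V_{x+Mz_0}(z_0).$$

To find $V_x$, minimize $t$ subject to $-1\le V(z)\le1$ and $-t\le\hat V(c)-G_x(c)\le t$ for all $z$ and $c$. This linear program has $N+1$ variables and $4N$ constraints, and its coefficients are multiples of $1/N$ in $[-1,1]$. We take the solution returned by Fact 1, so $V_x$ does not depend on $z_0$.

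The hypothesis is stored as $M$, $z_0$, and the $n+1$ tables. Evaluating it at a point takes one linear program and no queries. It remains to bound its error.

### 3.3 A uniqueness lemma

We first show that the target is the sign of a function of small weight. This is the only step that involves branching programs.

**Lemma 3.1** *If $F$ is computed by a monotone width two branching program of size at most $s$, then there is a function $P$ of weight at most $s^2$ such that $F(x)P(x)\ge1$ for all $x$.*

**Proof** Let the rejecting sink be on level $\ell$, and discard all later levels. Mark the remaining accepting sinks, and also the other node of level $\ell$ if there is one. Turn each sink before level $\ell$ into an ordinary node by sending both of its edges to some node of the next level. Every input now follows a path through levels $0,\ldots,\ell$, and $F(x)=1$ exactly when this path visits a marked node.

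Let $Z_v(x)$ be $1$ if the path visits the node $v$, and $-1$ otherwise. Suppose $v$ is not the source, and let $u$ be a node of the preceding level. Let $A(x)$ be $1$ if the edge that $x$ selects at $u$ enters $v$, and $-1$ otherwise. Define $B$ in the same way for the other node on the level of $u$, with $B=A$ if there is none. Then
$$Z_v=\frac{A+B}2+\frac{A-B}2\,Z_u. \tag{1}$$
Each of $A,B$ has the form $\pm1$ or $\pm\chi_{e_i}$, so (1) increases the weight by at most one per level. At the source $Z_v=1$, and there are at most $s$ levels. Hence every $Z_v$ has weight at most $s$. The function
$$P=-1+\sum_{v\text{ marked}}(1+Z_v)$$
equals $-1$ on rejected inputs and is at least $1$ on accepted inputs. Its weight is at most $1+(s-1)(s+1)=s^2$. ∎

It follows that, among bounded functions, $F_x$ is almost determined by an approximation to its transform.

**Lemma 3.2** *For $F$ as above, every $M$ and $x$, and every $V:\{0,1\}^k\to[-1,1]$,*
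$$\Pr_z[\mathrm{sgn}\,V(z)\ne F_x(z)]\le s^2\,\|\hat F_x-\hat V\|.$$

**Proof** Let $r=F_x-V$, and let $P=\sum_a\lambda_a\chi_a$ be given by Lemma 3.1. Since $|V|\le1$, we have $r=|r|F_x$, and so $r(z)P(x+Mz)\ge|r(z)|$. Also $|r(z)|\ge1$ wherever $V$ has the wrong sign. The probability is therefore at most
$$\mathbf E_z[r(z)P(x+Mz)]=\sum_a\lambda_a\,\chi_a(x)\,\hat r(M^Ta)\le s^2\|\hat r\|.\qquad ∎$$

### 3.4 A translation lemma

Next we show that $G_x$ is close to $\hat F_x$. This holds for every $F:\{0,1\}^n\to\{-1,1\}$. The reason is that, up to a small error, the product $\hat F_x\hat F_y$ depends only on $x+y$.

**Lemma 3.3** *If $x+y=x'+y'$, then $\mathbf E_M\|\hat F_x\hat F_y-\hat F_{x'}\hat F_{y'}\|\le6N^{-1/2}$.*

**Proof** For $p,q\in\{0,1\}^n$, let
$$\phi(p,q)=F(x+p)F(y+p+q)-F(x'+p)F(y'+p+q).$$
The substitution $p\mapsto p+x+x'$ turns the first product into the second. Hence $\mathbf E_p[\phi(p,q)]=0$ for every $q$.

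By the convolution identity, $\hat F_x\hat F_y-\hat F_{x'}\hat F_{y'}$ is the transform of $z\mapsto\mathbf E_w[\phi(Mw,Mz)]$. Parseval's identity then gives
$$\mathbf E_M\|\hat F_x\hat F_y-\hat F_{x'}\hat F_{y'}\|^2\le\mathbf E_{z,w,w'}\,\mathbf E_M\big[\phi(Mw,Mz)\,\phi(Mw',Mz)\big].$$
If $z,w,w'$ are linearly independent, then $Mz,Mw,Mw'$ are independent and uniform, and the inner expectation is zero. Each of the seven nontrivial linear combinations of $z,w,w'$ vanishes with probability $1/N$, and $|\phi|\le2$. So the right side is at most $28/N$, and Cauchy–Schwarz gives the claim. ∎

**Lemma 3.4** *For every $x$, $\;\mathbf E_M\|\hat F_x-G_x\|\le6nN^{-1/4}$.*

**Proof** Fix $y$ and $i$, and write $\alpha=\hat F_y$, $\beta=\hat F_{y+e_i}$, $\alpha_0=\hat F_0$, $\beta_0=\hat F_{e_i}$. Since $\sigma_i\alpha_0\beta_0=|\alpha_0\beta_0|$, we have pointwise
$$\begin{aligned}(\beta-\sigma_i\alpha)^2&=(\alpha^2-\alpha_0^2)+(\beta^2-\beta_0^2)-2\sigma_i(\alpha\beta-\alpha_0\beta_0)+(|\alpha_0|-|\beta_0|)^2\\ &\le\|\alpha^2-\alpha_0^2\|+\|\beta^2-\beta_0^2\|+2\|\alpha\beta-\alpha_0\beta_0\|+\|\alpha_0^2-\beta_0^2\|.\end{aligned}$$
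Lemma 3.3 applies to all four norms: the subscripts sum to $e_i$ in both products of the third norm, and to $0$ in every square. Hence $\mathbf E_M\|\beta-\sigma_i\alpha\|^2\le30N^{-1/2}$, and so
$$\mathbf E_M\|\hat F_{y+e_i}-\sigma_i\hat F_y\|\le6N^{-1/4}.$$
Since $G_{y+e_i}=\sigma_iG_y$ and $|\sigma_i|=1$,
$$\|\hat F_{y+e_i}-G_{y+e_i}\|\le\|\hat F_{y+e_i}-\sigma_i\hat F_y\|+\|\hat F_y-G_y\|.$$
The claim follows because $G_0=\hat F_0$, and $x$ is reached from $0$ in at most $n$ such steps. ∎

### 3.5 Proof of Theorem 3.1

The table $F_x$ is one of the candidates in the minimization that defines $V_x$. Therefore
$$\|\hat F_x-\hat V_x\|\le\|\hat F_x-G_x\|+\|G_x-\hat V_x\|\le2\|\hat F_x-G_x\|.$$
For fixed $M$ and $z_0$, the substitution $x\mapsto x+Mz_0$ shows that the error of $h$ equals $\Pr_x[\mathrm{sgn}\,V_x(z_0)\ne F_x(z_0)]$. Average over $z_0$ using Lemma 3.2, and then over $M$ using Lemma 3.4:
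$$\mathbf E_{M,z_0}\Pr_x[h(x)\ne F(x)]\le2s^2\,\mathbf E_x\mathbf E_M\|\hat F_x-G_x\|\le12ns^2N^{-1/4}\le\epsilon\delta.$$
By Markov's inequality, the error exceeds $\epsilon$ with probability at most $\delta$. ∎

## 4 Remarks

**Unknown size.** The usual doubling argument applies. For $j=1,2,\ldots$, run the learner with parameters $2^j,\epsilon/2,\delta/2$. Test its hypothesis on $\lceil2^{j+3}/(\epsilon^2\delta)\rceil$ fresh random points, and stop if the observed error is at most $3\epsilon/4$. By Chebyshev's inequality, test $j$ is off by more than $\epsilon/4$ with probability at most $\delta2^{-j-1}$. So with probability at least $1-\delta$, the procedure stops no later than the first $j$ with $2^j\ge s$, and its output has error at most $\epsilon$.

**Avoiding Fact 1.** An approximate minimizer is enough, and the truncation step of [F12] finds one deterministically on our explicit table. Let $\gamma=1/\lceil6s^2/(\epsilon\delta)\rceil$ and start from $V=0$. While some $c$ has $|G_x(c)-\hat V(c)|>2\gamma$, add $\gamma\,\mathrm{sgn}(G_x(c)-\hat V(c))\chi_c$ to $V$ and truncate the values to $[-1,1]$. Make at most $\gamma^{-2}$ steps.

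If $\|\hat F_x-G_x\|\le\gamma$, then each step lowers $\mathbf E_z[(F_x-V)^2]$, which is initially $1$, by more than $\gamma^2$. The process therefore ends with $\|\hat F_x-\hat V\|\le3\gamma$. By Lemmas 3.2 and 3.4 and Markov's inequality, the expected error is at most $3\gamma s^2+6nN^{-1/4}/\gamma$. This is at most $\epsilon\delta$ once $N\ge(12n/(\gamma\epsilon\delta))^4$.

**Dependence on the length.** The correlation lemma of [BBTV96] depends only on $n$ and the number $m\ge1$ of accepting sinks. Our bounds can be put in the same form. For a node $v$ on level $t$, unrolling (1) gives
$$Z_v=\sum_{j=0}^t\frac{A_j+B_j}2\prod_{i=j+1}^t\frac{A_i-B_i}2,\qquad A_0=B_0=1.$$
Let $R_j=\{x:A_i(x)\ne B_i(x)\text{ for all }j<i\le t\}$, which is an affine subspace or empty. Term $j$ has weight at most one and vanishes outside $R_j\setminus R_{j-1}$. The chain $\emptyset=R_{-1}\subseteq\cdots\subseteq R_t$ has at most $n+1$ strict inclusions, so $Z_v$ has weight at most $n+1$.

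At most $m$ nodes are marked, since a marked node that was not a sink led to a discarded accepting sink. Hence $P$ has weight at most $m(n+2)$, and this may replace $s^2$ throughout. Also $\mathbf E_D[FP]\ge1$ for every distribution $D$. So some parity has correlation at least $1/(m(n+2))$ in absolute value with $F$ under $D$, where [BBTV96] obtains $1/(2mn^2+1)$.
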